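# The Expressive Power of Why-Provenance for Datalog Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Why-provenance explains an answer to a Datalog query by the sets of database facts that label the leaves of its proof trees. Admitting only non-recursive, or only unambiguous, proof trees removes counterintuitive explanations and is known to leave the data complexity unchanged. We ask when one of these three notions can be reproduced under another by rewriting the program, and we determine all the inclusions for Datalog without constants or built-in predicates. Both restricted notions turn out to be strictly more expressive than the standard one, and they are incomparable with each other. The standard notion is exactly the fragment of either one that is closed under identifying constants. The gap is wide on uniformly random databases. Whether the whole database is a standard explanation is almost surely decided by a quantifier-free formula. In contrast, given auxiliary random relations and no order, every NP property is almost surely decided by the unambiguous why-provenance of some linear query.

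## 1 Introduction

Datalog is the basic language for recursive queries over relational databases. A user who receives an answer to such a query often wants to know which facts produced it. Why-provenance (Buneman, Khanna, and Tan 2001) responds with a collection of explanations. For Datalog, an explanation is the set of leaves of a proof tree of the answer.

Some proof trees are hard to accept as reasons, and this has led to refined notions. Bourgaux et al. (2022) studied *non-recursive* proof trees, in which no fact is used to derive itself. Calautti, Livshits, Pieris, and Schneider (2023) introduced *unambiguous* proof trees, in which every fact is derived in only one way. They proved that recognizing an explanation is NP-complete in data complexity under all three notions, already for linear queries, and they computed unambiguous explanations with SAT solvers. Later work considers minimal explanations and multiplicities (Calautti et al. 2024), diverse sets of explanations (Calautti, Milani, and Pieris 2026), and the recovery of explanations from transformed programs (Ivliev, Krötzsch, and Marx 2026).

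For a fixed program, each restriction simply discards explanations. Programs can be rewritten, however, and the following question does not seem to have been considered.

***Main Research Question:*** *Which notions of why-provenance can reproduce which others, if we may change the program but not the database?*

**Our Contribution.** We answer this question for arbitrary, non-recursive, and unambiguous proof trees. Our programs have no constants or built-ins, and a rewriting may introduce new intensional predicates.

- The standard why-provenance of every query is the unambiguous, and also the non-recursive, why-provenance of another query. Conversely, a refined why-provenance can be obtained from arbitrary proof trees if and only if it is closed under identifying constants. Both rewritings are effective and preserve linearity (Theorem 3).
- Neither refined notion can reproduce the other. One program with five rules witnesses both separations (Theorem 9).
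- On uniformly random databases, standard why-provenance collapses to a quantifier-free test (Theorem 10). Once auxiliary random relations are present, the unambiguous why-provenance of linear queries expresses all of NP almost surely (Theorem 13).

The first result is a preservation theorem in the spirit of Feder and Vardi (2003), who removed inequalities and negated input atoms from Datalog queries that are closed under homomorphisms. Their theorem concerns answers, whereas we must preserve the exact set of facts used by each proof. Surjective homomorphisms were linked to the why-provenance of conjunctive queries by Green (2009).

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$.

**Relational Databases.** A *schema* is a finite set of predicates, each of arity at least $0$. A *fact* is an atom whose arguments are constants. A *database* $D$ is a finite set of facts, and $\mathsf{dom}(D)$ is its set of constants. The *treewidth* of $D$ is that of the graph joining constants that occur in a common fact. Functions on constants are extended to tuples, facts, sets, and labeled trees.

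**Datalog Queries.** A *rule* is an expression $B_0\leftarrow B_1,\dots,B_n$ with $n\ge1$. The $B_i$ are constant-free relational atoms, and every variable of the *head* $B_0$ occurs in the *body* $B_1,\dots,B_n$. An *instance* of a rule is obtained by replacing its variables with constants.

A *query over* a schema $\mathbf S$ is a pair $Q=(\Sigma,R)$, where $\Sigma$ is a finite set of rules with no head over $\mathbf S$, and $R\notin\mathbf S$. The predicates of $\mathbf S$ are *extensional* and all others are *intensional*. We allow unused extensional predicates and intensional predicates without rules, since both can be avoided by adding useless rules. The query is *Boolean* if $R$ is nullary, and *linear* if each body has at most one intensional atom. The classes of all queries and of linear queries are $\mathsf{Dat}$ and $\mathsf{LDat}$.

**Proof Trees.** A *proof tree* of a fact $\alpha$ is a finite tree labeled by facts such that the root is labeled $\alpha$, the leaves are extensional, and each internal node forms an instance with its children. Its *support* is the set of its leaf labels, and it is *over* $D$ if its support is contained in $D$. Every constant of a proof tree occurs in its support. We write $\Sigma(D)$ for the set of facts that have a proof tree over $D$.

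A proof tree is *non-recursive* if no node has the same label as a proper descendant. It is *unambiguous* if equally labeled nodes have isomorphic subtrees. Unambiguous trees are non-recursive, and for linear queries the converse holds.

**Derivations.** The *graph* of a set $\Delta$ of instances has an edge from the head of each instance to each of its body facts. We call $\Delta$ a *derivation* of an intensional fact $\alpha$ if:

- $\Delta$ is finite, its heads are pairwise distinct, and $\alpha$ is one of them;
- every intensional fact of $\Delta$ is a head;
- the graph of $\Delta$ is acyclic, and all its facts are reachable from $\alpha$.

The *support* of $\Delta$ is the set of its extensional facts. Derivations are essentially the compressed DAGs of Calautti et al. (2023), where the following lemma also originates.

**Lemma 1.** *The instances used in a proof tree of an intensional fact $\alpha$ contain a derivation of $\alpha$. The supports of the derivations of $\alpha$ are exactly the supports of its unambiguous proof trees.*

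*Proof.* For each intensional label, select the instance at the root of a shallowest subtree with that label. The depth of these subtrees decreases along edges, so the selected instances reachable from $\alpha$ form a derivation. If the tree is unambiguous, equally labeled nodes have the same child labels, so this derivation reaches every label of the tree. Conversely, a derivation unravels into an unambiguous tree with the same support. ∎

## 3 Families of Explanations

Whether a set of facts is the support of a proof tree does not depend on the surrounding database. The why-provenance of a query on all databases is therefore described by one object.

**Definition 2 (Family of Explanations).** For $Q=(\Sigma,R)$, let $\mathsf{expl}_{\mathsf{ALL}}(Q)$ be the set of pairs $(D',\bar t)$ such that $D'$ is the support of a proof tree of $R(\bar t)$. The sets $\mathsf{expl}_{\mathsf{NR}}(Q)$ and $\mathsf{expl}_{\mathsf{UN}}(Q)$ are defined likewise from non-recursive and unambiguous proof trees. For Boolean queries we omit $\bar t$.

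For $\star\in\{\mathsf{ALL},\mathsf{NR},\mathsf{UN}\}$, the why-provenance of $\bar t$ with respect to $D$ and $Q$ is
$$\mathsf{why}_\star(\bar t,D,Q)=\{D'\subseteq D\mid (D',\bar t)\in\mathsf{expl}_\star(Q)\}.$$
Thus two families are equal exactly when they give the same why-provenance for every tuple and database. By Lemma 1, the two queries then also have the same answers.

An *image* of $(D',\bar t)$ is a pair $(h(D'),h(\bar t))$, where $h$ is any function on constants. Since $h$ maps proof trees to proof trees, $\mathsf{expl}_{\mathsf{ALL}}(Q)$ is closed under images. The refined families need not be.

**Example 1.** Consider the linear query with answer predicate $A$ and rules
$$A(x)\leftarrow S(x),\qquad A(y)\leftarrow A(x),E(x,y).$$
The set $\{S(a),E(a,b)\}$ is an unambiguous explanation of $A(b)$. Its image $\{S(a),E(a,a)\}$ explains $A(a)$ only through trees that derive $A(a)$ from itself. Hence no query has this refined family as its standard family.

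## 4 Arbitrary versus Refined Proof Trees

We show that closure under images is the only obstacle in one direction, and that there is no obstacle in the other.

**Theorem 3.** *Let $\mathsf C\in\{\mathsf{Dat},\mathsf{LDat}\}$ and $\star\in\{\mathsf{NR},\mathsf{UN}\}$. For a family $\mathcal F$, the following are equivalent:*

1. *$\mathcal F=\mathsf{expl}_{\mathsf{ALL}}(Q)$ for some $Q\in\mathsf C$.*
2. *$\mathcal F=\mathsf{expl}_{\star}(Q)$ for some $Q\in\mathsf C$, and $\mathcal F$ is closed under images.*

The two directions follow from Propositions 4 and 5, respectively. We describe the constructions here and verify them in Appendix A.

### 4.1 Removing Ambiguity

**Proposition 4.** *From a query $Q$ one can compute a query $Q'$, linear if $Q$ is, such that*
$$\mathsf{expl}_{\mathsf{UN}}(Q')=\mathsf{expl}_{\mathsf{NR}}(Q')=\mathsf{expl}_{\mathsf{ALL}}(Q')=\mathsf{expl}_{\mathsf{ALL}}(Q).$$

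We need different names for different derivations of a fact. The program has no counter, and any fact that it reads in order to obtain a name enters the support. We therefore name a derivation after two of its own leaves.

**The Tagged Query.** Let $Q=(\Sigma,R)$. For an intensional atom $B=P(\bar x)$ and extensional atoms $F=S(\bar y)$ and $G=S'(\bar z)$, write $B[F,G]$ for $P_{S,S'}(\bar x,\bar y,\bar z)$, where $P_{S,S'}$ is a new predicate. We call $[F,G]$ the *tag*.

The program $\Sigma'$ contains $\Sigma$. For each rule $B_0\leftarrow B_1,\dots,B_n$ of $\Sigma$ and each non-empty $I\subseteq[n]$, it also contains all the rules
$$B_0[F_{\min I},G_{\max I}]\leftarrow B_1',\dots,B_n'$$
formed as follows:

- If $i\notin I$, then $B_i'=B_i$.
- If $i\in I$ and $B_i$ is extensional, then $B_i'=F_i=G_i=B_i$.
- If $i\in I$ and $B_i$ is intensional, then $B_i'=B_i[F_i,G_i]$, where $F_i,G_i$ are any extensional atoms with new, distinct variables.

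Finally, $\Sigma'$ contains all the rules $R'(\bar x)\leftarrow R(\bar x)[F,G]$, with $F,G$ as in the last item and $R'$ new. We put $Q'=(\Sigma',R')$.

**Example 2.** The circular step of Example 1 becomes
$$A(a)[S(a),E(a,a)]\leftarrow A(a)[S(a),S(a)],\ E(a,a),$$
which is no longer circular.

The rewriting is independent of the database. Hence any algorithm for unambiguous why-provenance also computes standard why-provenance.

### 4.2 Closing under Images

**Proposition 5.** *Let $\star\in\{\mathsf{NR},\mathsf{UN}\}$. From a query $Q$ one can compute a query $Q'$, linear if $Q$ is, such that $\mathsf{expl}_{\mathsf{ALL}}(Q')$ is the set of images of members of $\mathsf{expl}_\star(Q)$.*

We use most general proofs, in which constants are equal only for local reasons. In the unambiguous case, a repeated fact must be proved once and referred to elsewhere.

**Definition 6 (Skeleton).** A *skeleton* is defined like a proof tree, with two changes:

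- A leaf may be intensional, in which case it is called a *reference*.
- If a constant occurs in the body but not in the head of the instance at a node $v$, then it occurs only at proper descendants of $v$.

The *support* of a skeleton is the set of its extensional leaf labels. A skeleton whose root has the answer predicate is *$\mathsf{NR}$-good* if it is a non-recursive proof tree. It is *$\mathsf{UN}$-good* if:

1. distinct internal nodes have distinct labels;
2. every reference has the label of an internal node;
3. adding an edge from each reference to that internal node creates no directed cycle.

The **first step** shows that good skeletons generate all refined explanations.

**Lemma 7.** *Suppose that the rules of $Q=(\Sigma,R)$ have at most $m$ variables each, where $m\ge1$.*

1. *If $U$ is a $\star$-good skeleton with root $R(\bar t)$ and support $D'$, then $(D',\bar t)\in\mathsf{expl}_\star(Q)$, and $D'$ has treewidth less than $m$. If $\star=\mathsf{UN}$, the instances of $U$ form a derivation of $R(\bar t)$.*
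2. *Every non-recursive proof tree of $R(\bar t)$ equals $h(U)$ for some $\mathsf{NR}$-good skeleton $U$ and function $h$.*
3. *For every derivation $\Delta$ of $R(\bar t)$, there are a $\mathsf{UN}$-good skeleton $U$ and a function $h$ that maps the root of $U$ to $R(\bar t)$ and the instances of $U$ onto $\Delta$.*

The **second step** shows that a Datalog program can enforce goodness.

**Lemma 8.** *From $Q$ and $\star$ one can compute a query $Q'$, linear if $Q$ is, such that $\mathsf{expl}_{\mathsf{ALL}}(Q')$ consists of the images of the pairs $(D',\bar t)$ for which some $\star$-good skeleton has support $D'$ and root $R(\bar t)$.*

Proposition 5 follows from Lemmas 7 and 8.

## 5 Non-Recursive versus Unambiguous Proof Trees

By Theorem 3 and Example 1, both refined notions strictly extend the standard one. They agree with each other on linear queries, but in general they are incomparable. Let $Q_0$ be the Boolean query with answer predicate $\mathrm{Ans}$ and rules
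$$\begin{aligned}
\sigma_1:&\quad \mathrm{Ans}\leftarrow \mathrm{Start}(x),A(x)\\
\sigma_2:&\quad A(x)\leftarrow \mathrm{First}(x,y),P(y)\\
\sigma_3:&\quad P(y)\leftarrow \mathrm{Next}(y,y'),\mathrm{Call}(y,x),A(x),P(y')\\
\sigma_4:&\quad P(y)\leftarrow \mathrm{Last}(y)\\
\sigma_5:&\quad A(x)\leftarrow \mathrm{Out}(x,z).
\end{aligned}$$

**Theorem 9.** *The following hold:*

1. *No query $Q'$ satisfies $\mathsf{expl}_{\mathsf{NR}}(Q')=\mathsf{expl}_{\mathsf{UN}}(Q_0)$.*
2. *No query $Q'$ satisfies $\mathsf{expl}_{\mathsf{UN}}(Q')=\mathsf{expl}_{\mathsf{NR}}(Q_0)$.*

The program walks along a path and calls $A$ at every step. An unambiguous tree must answer equal calls in the same way. A non-recursive tree may answer them independently, but it may not call the starting constant again. Appendix B shows that enforcing either behavior with the other kind of tree would require skeletons of unbounded treewidth.

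## 6 Why-Provenance on Random Databases

We now measure the gap between the standard and the refined notions. The *random database* $D_n$ over a schema contains each fact with constants from $[n]$ independently with probability $1/2$. Formulas are evaluated over the universe $[n]$. *Almost surely* means with probability $1-2^{-\Omega(n)}$. The proofs for this section are completed in Appendix C.

### 6.1 Arbitrary Proof Trees

**Theorem 10.** *For every query $Q$ over $\mathbf S$, there is a quantifier-free formula $\chi(\bar x)$ over $\mathbf S$, with equality, such that almost surely, for all tuples $\bar t$ over $[n]$,*
$$(D_n,\bar t)\in\mathsf{expl}_{\mathsf{ALL}}(Q)\iff D_n\models\chi(\bar t).$$
*In particular, if $Q$ is Boolean and $\mathbf S$ has no nullary predicates, then the probability that $D_n\in\mathsf{expl}_{\mathsf{ALL}}(Q)$ tends to $0$ or to $1$.*

The zero-one law for Datalog does not apply directly, because we ask for a single proof tree that uses every fact, and this can be NP-hard. We first isolate the source of that hardness.

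Fix $Q=(\Sigma,R)$ and $D$. An instance is *live* if its body is contained in $\Sigma(D)$. For $\alpha,\beta\in\Sigma(D)$, write $\alpha\rightsquigarrow\beta$ if $\alpha=\beta$ or the graph of the live instances has a path from $\alpha$ to $\beta$. A *chain* of length $\ell$ is a sequence $\alpha_1,\dots,\alpha_\ell$ of intensional facts of $\Sigma(D)$ with $\alpha_i\rightsquigarrow\alpha_{i+1}$ and $\alpha_{i+1}\not\rightsquigarrow\alpha_i$ for all $i<\ell$. The *height* of $D$ is the maximum length of a chain.

The relation $\rightsquigarrow$ is definable in Datalog. Extend $\Sigma$ to a program $\Sigma^+$ by adding $\mathrm{Reach}_{P,P}(\bar x,\bar x)\leftarrow P(\bar x)$ for each predicate $P$. For each rule $P_0(\bar x_0)\leftarrow P_1(\bar x_1),\dots,P_n(\bar x_n)$ of $\Sigma$, each $i\in[n]$, and each $P$, also add
$$\mathrm{Reach}_{P_0,P}(\bar x_0,\bar y)\leftarrow P_1(\bar x_1),\dots,P_n(\bar x_n),\mathrm{Reach}_{P_i,P}(\bar x_i,\bar y).$$

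**Lemma 11.** *For every $Q$ and $\ell$, there is a first-order formula $\psi(\bar x)$ such that, for every $D$ of height at most $\ell$, we have $(D,\bar t)\in\mathsf{expl}_{\mathsf{ALL}}(Q)$ iff $\Sigma^+(D)\models\psi(\bar t)$. The universe may be any set containing $\mathsf{dom}(D)$ and $\bar t$.*

In particular, explanations of bounded height can be recognized in polynomial time.

**Lemma 12.** *For every $Q$, there is an $\ell$ such that $D_n$ almost surely has height at most $\ell$.*

### 6.2 Unambiguous Proof Trees

An *auxiliary schema* $\mathbf A$ is a non-empty schema whose predicates have arity at least two. A database $D$ is *$\mathbf A$-saturated* if $\mathsf{dom}(D)\neq\emptyset$ and, for each $C\in\mathbf A$ of arity $k+1$ and each $\bar a\in\mathsf{dom}(D)^k$, it contains some fact $C(\bar a,w)$. By a union bound, a random database over a schema containing $\mathbf A$ is almost surely $\mathbf A$-saturated and has active domain $[n]$.

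**Theorem 13.** *Let $\mathcal K$ be an isomorphism-closed class of finite, non-empty $\mathbf S$-structures. The following are equivalent:*

1. *$\mathcal K$ is in NP.*
2. *There are an auxiliary schema $\mathbf A$ disjoint from $\mathbf S$ and a Boolean linear query $Q$ over $\mathbf S\cup\mathbf A$ with the following property. For every $\mathbf A$-saturated $D$, we have $D\in\mathsf{expl}_{\mathsf{UN}}(Q)$ iff the $\mathbf S$-facts of $D$, on the universe $\mathsf{dom}(D)$, form a member of $\mathcal K$.*

The query is modeled on the 3SAT reduction of Calautti et al. (2023). That reduction uses a successor relation to assign each propositional variable only once. Here unambiguity does this job, so no order is needed. Since $Q$ is linear, the theorem also holds for non-recursive trees.

Taking for $\mathcal K$ the structures of even size shows that not even a limit probability need exist.

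**Corollary 14.** *There is a Boolean linear query $Q$, without nullary extensional predicates, such that the probability that $D_n\in\mathsf{expl}_{\mathsf{UN}}(Q)$ tends to $1$ for even $n$ and to $0$ for odd $n$.*

## 7 Conclusions

The three notions of why-provenance have the same worst-case data complexity but pairwise different expressive power. Up to rewriting, the standard notion is the image-closed fragment of each refined notion, and neither refined notion contains the other.

We have not optimized the rewritings and make no claim about their practical performance. It remains open how much intensional arity is needed to remove ambiguity, and which families are expressible under both refined notions. Minimal-depth proof trees call for a different framework, because their explanations depend on the surrounding database.

## A Arbitrary versus Refined Proof Trees

### Proof of Proposition 4

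The construction preserves linearity. Deleting the root and erasing the tags turns a proof tree of $R'(\bar t)$ into a proof tree of $R(\bar t)$ with the same support. Hence
$$\mathsf{expl}_{\mathsf{UN}}(Q')\subseteq\mathsf{expl}_{\mathsf{NR}}(Q')\subseteq\mathsf{expl}_{\mathsf{ALL}}(Q')\subseteq\mathsf{expl}_{\mathsf{ALL}}(Q).$$

Conversely, let $T$ be a proof tree of $R(\bar t)$ with support $D'$, with children ordered as in the rule bodies. As in the subtree count bound of Calautti et al. (2023), mark one leaf for each fact of $D'$. Let $f_1,\dots,f_k$ be the labels of the marked leaves from left to right. They are pairwise distinct.

The marked leaves below a node form an interval. Tag each internal node whose interval $f_i,\dots,f_j$ is non-empty with $[f_i,f_j]$, and add a root $R'(\bar t)$. The result $T'$ is a proof tree for $Q'$: at a tagged node, take for $I$ the positions of the children whose subtrees contain a marked leaf. By Lemma 1, the instances of $T'$ contain a derivation $\Delta$ of $R'(\bar t)$. Its support is contained in $D'$.

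We claim that every fact of $\Delta$ with tag $[f_i,f_j]$ reaches all of $f_i,\dots,f_j$ in the graph of $\Delta$. The instance with this head occurs at some node $v$ of $T'$. Since the $f$'s are distinct, the interval of $v$ is exactly $f_i,\dots,f_j$. Each of these facts either labels a child of $v$ or lies in the interval of a tagged child. The claim follows by induction over the acyclic graph of $\Delta$.

The only instance with head $R'(\bar t)$ has body $R(\bar t)[f_1,f_k]$. Thus $\Delta$ has support $D'$, and $(D',\bar t)\in\mathsf{expl}_{\mathsf{UN}}(Q')$. ∎

### Proof of Lemma 7

**Item 1.** Suppose that a constant $c$ occurs in the instance at some node, and move upwards as long as $c$ occurs in the head. We stop at the root or at a node where $c$ occurs only in the body. By Definition 6, we stop at the same node for every occurrence of $c$. This gives the *connectivity property*: the internal nodes whose instances contain $c$ form a subtree. The constants of the instances therefore form a tree decomposition of $D'$ with bags of size at most $m$.

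An $\mathsf{NR}$-good skeleton is a non-recursive proof tree by definition. For a $\mathsf{UN}$-good skeleton, conditions 1–3 say that the heads are distinct, that every intensional fact is a head, and that the graph of the instances is acyclic. All facts are reachable from the root along tree edges. So the instances form a derivation, and Lemma 1 applies.

**Items 2 and 3.** We build $U$ and $h$ from the top, keeping $h$ injective on the constants of each label. Start with the root $R(\bar t)$ and the identity on $\bar t$. To *expand* a leaf $\beta$ according to an instance $\iota$ with head $h(\beta)$, attach a renamed copy of $\iota$. In this copy, each constant of $h(\beta)$ is replaced by its unique preimage in $\beta$. Each other constant $c$ is replaced by a new constant, which $h$ maps to $c$. Expansion preserves the injectivity invariant and the property of being a skeleton.

For item 2, expand according to the given tree $T$. Then $h(U)=T$, and $U$ is non-recursive because $T$ is.

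For item 3, as long as some intensional leaf $\beta$ does not have the label of an internal node, expand it according to the instance of $\Delta$ with head $h(\beta)$. The function $h$ maps tree edges to edges of the acyclic graph of $\Delta$, so the process ends. Conditions 1 and 2 hold by construction. A cycle violating condition 3 would contain a tree edge, and $h$ would map it to a non-trivial closed walk in the graph of $\Delta$.

Every intensional label $\beta$ of $U$ heads an instance that $h$ maps to the instance of $\Delta$ with head $h(\beta)$. By induction along paths from $R(\bar t)$, every instance of $\Delta$ is obtained in this way. ∎

### Proof of Lemma 8

We use the automata approach to Datalog expansions of Courcelle (1991) and Chaudhuri and Vardi (1997). The additional work is to delete references while keeping the rules well formed.

**An Automaton for Good Skeletons.** The *pattern* of a fact or instance is its class under bijective renaming of constants. There are finitely many patterns. The *shape* of a skeleton is the ranked tree that labels each internal node with the pattern of its instance and each leaf with the pattern of its fact. A tree over this alphabet is a shape iff, at each internal node, the $i$-th body fact has the same pattern as the head (or leaf fact) at the $i$-th child.

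A *position* is a node together with an argument index of its label. By the connectivity property, two positions hold the same constant iff they are joined by a sequence of positions in which consecutive ones hold the same constant within one instance. This is the transitive closure of a relation visible in the shape, so it is definable in monadic second-order logic (MSO).

Hence equality of labels, and then $\star$-goodness, are MSO-definable on shapes. Every MSO sentence on finite ranked trees can be effectively converted into a deterministic bottom-up tree automaton (Thatcher and Wright 1968). Fix such an automaton for $\star$-goodness.

**Types.** The *type* of a skeleton records:

- the state reached on its shape;
- the pattern of its root label;
- the set $J$ of argument indices of the root whose constants occur in the support;
- whether the support is empty, in which case we call the type *void*.

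A root constant that occurs in the support of an immediate subtree also occurs in the root of that subtree. So the type is determined by the pattern of the root instance and the types of the immediate subtrees. Moreover, skeletons with matching root patterns can always be renamed and placed below an instance. The finite set of types that occur can therefore be computed by iteration, and we use only these types.

Let $\tau$ be a non-void type and $\beta$ a fact with its root pattern. If $\beta$ is extensional, put $\beta^\tau=\beta$. Otherwise put $\beta^\tau=P_\tau(\bar c)$, where $P_\tau$ is new and $\bar c$ lists the arguments of $\beta$ with indices in $J$.

**The Query.** Take a representative $\beta_0\leftarrow\beta_1,\dots,\beta_n$ of each instance pattern. Take all sequences of types $\tau_1,\dots,\tau_n$ that match the patterns of $\beta_1,\dots,\beta_n$ and are not all void, and let $\tau_0$ be the resulting type. Add the rule whose head is $\beta_0^{\tau_0}$ and whose body consists of the $\beta_i^{\tau_i}$ with $\tau_i$ non-void, reading constants as variables. Every head variable occurs in the body, and linearity is preserved.

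For each type $\tau$ with an accepting state and root pattern $R(\bar x)$, add $R'(\bar x)\leftarrow R(\bar x)^\tau$. This is a valid rule, since by Lemma 7(1) the support of a good skeleton is non-empty and contains all root constants. The answer predicate of $Q'$ is $R'$.

**Correctness.** It suffices to prove the following. A set $D'$ is the support of a proof tree of $P_\tau(\bar c)$ iff there are a skeleton $U$ of type $\tau$, with root $\beta$, and a function $h$ that maps $\beta^\tau$ to $P_\tau(\bar c)$ and the support of $U$ onto $D'$.

Given $U$ and $h$, delete all subtrees of void type. Replace each remaining label $\gamma$ by $h(\gamma^{\rho})$, where $\rho$ is the type of its original subtree. This is the required proof tree.

For the converse, use induction on the proof tree. Suppose that its root uses the rule built from $\beta_0\leftarrow\beta_1,\dots,\beta_n$ and $\tau_1,\dots,\tau_n$, under an assignment $g$. Choose a skeleton $U_i$ of type $\tau_i$ for each $i$:

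- If $\tau_i$ is void, take any skeleton of that type.
- If $\beta_i$ is extensional, take the leaf $\beta_i$, with $h_i=g$.
- Otherwise, take $U_i$ and $h_i$ from the induction hypothesis.

Rename $U_i$, adjusting $h_i$, so that its root is $\beta_i$ and its other constants are new. Placing the $U_i$ below $\beta_0$ gives a skeleton of type $\tau_0$. For non-void $\tau_i$, the only constants of $\beta_i$ in the support of $U_i$ are those of $\beta_i^{\tau_i}$, and $h_i$ agrees with $g$ on them. Hence the restrictions of the $h_i$ to these supports combine into the required function $h$. ∎

## B Non-Recursive versus Unambiguous Proof Trees

This section proves Theorem 9.

**Combs.** Fix distinct constants $a,p_1,\dots,p_{N+1}$. Let $\bar b$ and $\bar u$ be $N$-tuples of further constants, possibly with repetitions, such that no constant occurs in both. The *comb* $\mathsf{comb}(\bar b,\bar u)$ consists of $\mathrm{Start}(a)$, $\mathrm{First}(a,p_1)$, $\mathrm{Last}(p_{N+1})$, and
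$$\mathrm{Next}(p_i,p_{i+1}),\quad \mathrm{Call}(p_i,b_i),\quad \mathrm{Out}(b_i,u_i)\qquad(i\in[N]).$$
Every proof tree of $\mathrm{Ans}$ over a comb has the same form. It applies $\sigma_1$ and $\sigma_2$, then $\sigma_3$ at $p_1,\dots,p_N$ and $\sigma_4$ at $p_{N+1}$, and it answers each of the $N$ calls by $\sigma_5$. This has two consequences.

**(C1)** *Every comb belongs to $\mathsf{expl}_{\mathsf{NR}}(Q_0)$. It belongs to $\mathsf{expl}_{\mathsf{UN}}(Q_0)$ iff $b_i=b_j$ implies $u_i=u_j$.*

Indeed, answering the $i$-th call with $\mathrm{Out}(b_i,u_i)$ gives a non-recursive tree, which is unambiguous under the stated condition. Conversely, a derivation has only one instance with head $A(b)$, so it uses at most one fact $\mathrm{Out}(b,\cdot)$.

**(C2)** *Let $D'\in\mathsf{expl}_{\mathsf{ALL}}(Q_0)$ and $h(D')=\mathsf{comb}(\bar b,\bar u)$. After renaming the constants of $D'$, we have $D'=\mathsf{comb}(\bar b',\bar u')$, where $h$ fixes $a$ and the $p_i$, and $h(b_i')=b_i$.*

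Indeed, $h$ maps a proof tree with support $D'$ to a tree of the form above, so the original tree has that form too. The constants that a comb requires to be distinct are distinct because their images are.

In both parts below, we assume that $Q'$ exists and let $m\ge1$ bound the number of variables in its rules. We use combs with $N=mr$. The indices are divided into $r$ *rows* of $m$ consecutive indices, and the *color* $c(i)\in[m]$ is the place of $i$ in its row. The $p_i$ of one row form a connected set. We always take $b_i=e_{c(i)}$, for distinct constants $e_1,\dots,e_m$.

We will find a $K_{m,m}$ minor in the support of a good skeleton for $Q'$. Since $K_{m,m}$ has treewidth $m$ and treewidth is minor-monotone, this contradicts Lemma 7(1).

### Proof of Item (1)

Let $r=m$ and $u_i=d_{c(i)}$, for distinct $d_1,\dots,d_m$. By (C1), this comb is the support of a non-recursive proof tree $T$ for $Q'$. By Lemma 7(2), $T=h(U)$ for an $\mathsf{NR}$-good skeleton $U$. The support of $U$ is an explanation for $Q_0$, so by (C2) it is $\mathsf{comb}(\bar b',\bar u')$ with $h(b_i')=e_{c(i)}$. Necessarily $h(u_i')=d_{c(i)}$.

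Suppose that $c(i)=c(j)$. Let $g$ map $b_j'$ to $b_i'$ and fix all other constants. Since $h(g(U))=T$, the proof tree $g(U)$ is non-recursive. Its support is therefore in $\mathsf{expl}_{\mathsf{UN}}(Q_0)$, and (C1) gives $u_i'=u_j'$.

Hence, for each color $c$, the set $\{b_i',u_i'\mid c(i)=c\}$ is connected in the support of $U$. These $m$ sets are disjoint because their images under $h$ are. Each of them is adjacent to each of the $m$ rows, which gives the minor. ∎

### Proof of Item (2)

Let $s$ be the number of intensional facts of $Q'$ that can be formed from two given constants. Put $k=sm$ and $r=mk^m$, and let $u_1,\dots,u_N$ be pairwise distinct. By (C1), this comb is the support of a derivation $\Delta$ of the nullary answer fact of $Q'$.

By Lemma 7, the instances of some $\mathsf{UN}$-good skeleton form a derivation $\Delta'$ that a function $h$ maps onto $\Delta$. By (C2), the support of $\Delta'$ is $D'=\mathsf{comb}(\bar b',\bar u')$ with $h(b_i')=e_{c(i)}$. As $h$ maps the $N$ facts $\mathrm{Out}(b_i',u_i')$ onto the $N$ facts $\mathrm{Out}(b_i,u_i)$, the constants $h(u_i')$ are pairwise distinct.

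*We claim that each $e_c$ has at most $k$ preimages among the $b_i'$.*

Fix a preimage $b'$, and let $g$ map $b'$ to $a$ and fix all other constants. Apply $g$ to the unraveling of $\Delta'$. By Lemma 1, $g(\Delta')$ contains a derivation $\Gamma$ of the answer fact. Its support is contained in $g(D')$ and belongs to $\mathsf{expl}_{\mathsf{NR}}(Q_0)$.

A non-recursive proof tree for $Q_0$ over $g(D')$ cannot apply $\sigma_2$ to $A(a)$. It would then traverse the entire path and call $A(a)$ again at an index $i$ with $b_i'=b'$. So the support of $\Gamma$ is
$$\{\mathrm{Start}(a),\mathrm{Out}(a,u_i')\}\quad\text{for some $i$ with } b_i'=b'.$$
In particular, $a$ and $u_i'$ are the only constants in $\Gamma$. On a path from the nullary answer fact to $\mathrm{Out}(a,u_i')$, some instance has $u_i'$ in its body but not in its head. Write it as $g(\iota)$ with $\iota\in\Delta'$. Then $\iota$ contains $u_i'$, and its head has constants only from $\{a,b'\}$.

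Consequently, $h(\iota)\in\Delta$ contains $h(u_i')$, and its head has constants only from $\{a,e_c\}$. The heads of $\Delta$ are distinct, so $\Delta$ has at most $s$ such instances, with at most $k$ constants in total. Different preimages $b'$ give different indices $i$, and thus different constants $h(u_i')$. The claim follows.

By the claim, the sequence of the $b_i'$ along a row takes at most $k^m$ values. Hence $m$ rows share the same sequence. These rows and the $m$ distinct constants of that sequence give the minor. ∎

## C Why-Provenance on Random Databases

An $\mathbf S$-structure has the *$k$-extension property* if, for every set $X$ of fewer than $k$ elements and every choice of the facts over $X\cup\{z\}$ that mention a new element $z$, some element outside $X$ realizes that choice. We use two known results.

- **(E1)** For fixed $k$, $D_n$ almost surely has the $k$-extension property (Fagin 1976).
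- **(E2)** For every formula of least fixpoint logic, there are a number $k$ and a quantifier-free formula equivalent to it on all finite structures with the $k$-extension property (Kolaitis and Vardi 1992).

Result (E2) applies to first-order formulas evaluated on $\Sigma^+(D)$. Nullary predicates are handled by distinguishing cases on their truth values.

### Proof of Lemma 11

All proof trees in this proof are over $D$. If $\alpha\rightsquigarrow\beta$, then every proof tree of $\beta$ is a subtree of a proof tree of $\alpha$: follow the path and prove the other body facts arbitrarily.

**Loops.** For intensional $\alpha\in\Sigma(D)$, let $\mathsf{loop}(\alpha)$ be the set of $f\in D$ for which there are a live instance $\gamma\leftarrow\delta_1,\dots,\delta_n$ and indices $i\ne j$ with
$$\alpha\rightsquigarrow\gamma,\qquad \delta_i\rightsquigarrow\alpha,\qquad \delta_j\rightsquigarrow f.$$
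Any proof tree $T$ of $\alpha$ can be enlarged to one that also contains such an $f$. Embed $T$ in a tree for $\delta_i$ and $f$ in a tree for $\delta_j$, complete these to a tree for $\gamma$, and embed that in a tree for $\alpha$.

**Plans.** A *plan* is a finite tree labeled by facts of $\Sigma(D)$ such that the children of each internal node $\alpha$ form the body of a live instance whose head $\gamma$ satisfies $\alpha\rightsquigarrow\gamma$. Its *cover* consists of its extensional labels together with $\mathsf{loop}(\alpha)$ for each intensional label $\alpha$.

*For every plan with root $\alpha$, some proof tree of $\alpha$ has a support containing the cover.* We use induction on the plan. At a leaf, start with any proof tree. At an internal node, combine the trees of the children into a tree for $\gamma$, and embed it in one for $\alpha$. In either case, if $\alpha$ is intensional, add the facts of $\mathsf{loop}(\alpha)$ one at a time.

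Let $\mathsf{ht}(\alpha)$ be the maximum length of a chain starting at $\alpha$, and let $\mathsf{ht}(\alpha)=0$ for extensional $\alpha$.

*For every proof tree $T$ of $\alpha$, some plan with root $\alpha$ and depth at most $\mathsf{ht}(\alpha)$ covers the support of $T$.* We use induction on $\mathsf{ht}(\alpha)$. The extensional case is trivial. Otherwise, call a node of $T$ a *top node* if its label $\beta$ satisfies $\beta\rightsquigarrow\alpha$. Top nodes are internal, include the root, and are closed under ancestors.

- Suppose that some node has two top children. Both reach $\alpha$, and hence every leaf of $T$. So the whole support lies in $\mathsf{loop}(\alpha)$, and the one-node plan suffices.
- Otherwise, the top nodes form a path ending at a node $w$. A leaf that is not below $w$ branches off this path beside a top child, so it lies in $\mathsf{loop}(\alpha)$. The children of $w$ are not top nodes, so their labels have smaller $\mathsf{ht}$. Attach the plans of their subtrees to a root $\alpha$.

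It follows that, when $D$ has height at most $\ell$, we have $(D,\bar t)\in\mathsf{expl}_{\mathsf{ALL}}(Q)$ iff some plan with root $R(\bar t)$ and depth at most $\ell$ covers $D$. The size of such a plan is bounded in terms of $Q$ and $\ell$. The formula $\psi$ is a disjunction over the possible trees and the predicates of their labels. It quantifies the arguments existentially, checks the plan conditions, and states that every fact of $D$ is covered. These conditions are first-order over $\Sigma^+(D)$. ∎

### Proof of Lemma 12

We adapt the usual amalgamation argument that the random graph defines no infinite order. The *atomic type* of a tuple is the set of equalities and $\mathbf S$-atoms that it satisfies. By (E2), we can choose $k$ such that, under the $k$-extension property, whether $P(\bar a)\rightsquigarrow P(\bar b)$ depends only on $P$ and the atomic type of $(\bar a,\bar b)$. We also take $k$ larger than three times the maximum arity in $\Sigma$. By (E1), it suffices to bound the height of structures with this property.

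Color each pair of facts in a chain by their predicates and the atomic type of their concatenated arguments. By Ramsey's theorem, a chain longer than a bound depending only on $Q$ contains facts $P(\bar a),P(\bar b),P(\bar c)$, in this order, such that $(\bar a,\bar b)$, $(\bar a,\bar c)$, and $(\bar b,\bar c)$ have the same atomic type $\pi$. In particular, $\bar a$ and $\bar b$ have the same atomic type.

If $a_i=b_j$, then $a_i=c_j$ and $b_i=c_j$, so $a_i=b_i$. It follows that $b_i=b_j$, hence $a_i=a_j$ and $a_j=b_j$. Thus the elements shared by $\bar a$ and $\bar b$ occupy the same positions in both.

We look for a tuple $\bar d$ that agrees with $\bar a$ on the shared positions, has elements outside $\bar a$ and $\bar b$ elsewhere, and has the same equalities as $\bar a$. By the previous paragraph, $(\bar b,\bar d)$ and $(\bar d,\bar a)$ then satisfy exactly the equalities of $\pi$. We require that both have type $\pi$.

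These two requirements are compatible. The only facts that both prescribe are those over $\bar d$, and both give $\bar d$ the common type of $\bar a$ and $\bar b$. The prescribed facts without new elements lie over $\bar a$ or over $\bar b$, and they already have the right truth values. So the extension property supplies the new elements one at a time.

We obtain $P(\bar b)\rightsquigarrow P(\bar d)\rightsquigarrow P(\bar a)$. By transitivity, a later member of a chain never reaches an earlier one, so this is a contradiction. ∎

### Proof of Theorem 10

Take $\ell$ from Lemma 12 and $\psi$ from Lemma 11. By (E1) and (E2), the relation that $\psi$ defines on $\Sigma^+(D_n)$ is almost surely defined on $D_n$ by a fixed quantifier-free formula $\chi$. If there are no free variables and no nullary predicates, $\chi$ is constantly true or constantly false. ∎

### Proof of Theorem 13

Assume item 2. Given a structure, add all $\mathbf A$-facts over its universe, and guess a derivation whose support is the resulting saturated database. A derivation has polynomial size because its heads are distinct. Thus $\mathcal K$ is in NP.

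Now assume item 1. By Fagin's theorem (1974), every isomorphism-closed NP class is definable in existential second-order logic. We use a clausal form, as in the order-free reductions to satisfiability of Dahlhaus (1984). Put the first-order part in negation normal form and introduce an existentially quantified relation for each subformula. Require each such relation to imply its subformula, written in terms of the relations for the immediate subformulas, and assert the relation for the whole formula. This defines $\mathcal K$ by a sentence
$$\exists\bar X\ \bigwedge_{j=0}^{q}\forall\bar x_j\,\exists\bar y_j\ \kappa_j,$$
where each $\kappa_j$ is a disjunction of literals. We may assume that no $\bar x_j$ is empty. We write equality as a predicate $\mathrm{Eq}$, and assume that conjuncts $0$ and $1$ are both $\forall x\,\mathrm{Eq}(x,x)$.

**The Linear Datalog Query.** Let $\mathbf A=\{C_0,\dots,C_q\}$, where $C_j$ has arity $|\bar x_j|+1$. Let $\alpha$ range over atoms with a predicate in $\mathbf S\cup\bar X\cup\{\mathrm{Eq}\}$, let $\gamma$ range over $\mathbf A$-atoms, and let $b\in\{0,1\}$. We use intensional atoms $\mathrm{Pick}[\alpha]$ and $\mathrm{Use}[\alpha,b,\gamma]$. Their predicate names record $b$ and the predicates inside the brackets, and their arguments are those of the bracketed atoms.

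A *continuation* $\mathrm{cont}(\alpha,b)$ is either empty, or an atom $\mathrm{Pick}[\alpha']$, or an atom $\mathrm{Use}[\alpha,b,\gamma']$, where $\alpha'$ and $\gamma'$ have new, distinct variables. The program contains the following rules, for all choices of $\alpha$ up to renaming and all continuations:
$$\begin{aligned}
&(1)\quad \mathrm{Ans}\leftarrow \mathrm{Pick}[\alpha]\\
&(2)\quad \mathrm{Pick}[\alpha]\leftarrow \mathrm{cont}(\alpha,0)\\
&(3)\quad \mathrm{Pick}[\alpha]\leftarrow \mathrm{cont}(\alpha,1)&&\text{if $\alpha$ is over $\bar X$, or } \alpha=\mathrm{Eq}(x,x)\\
&(4)\quad \mathrm{Pick}[\alpha]\leftarrow \alpha,\ \mathrm{cont}(\alpha,1)&&\text{if $\alpha$ is over }\mathbf S.
\end{aligned}$$
For each $j$ and each literal of $\kappa_j$ with atom $\alpha$ and sign $b$, where $1$ means positive, it also contains
$$(5)\quad \mathrm{Use}[\alpha,b,C_j(\bar x_j,w)]\leftarrow C_j(\bar x_j,w),\ \mathrm{cont}(\alpha,b).$$
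Finally, for each variable $z$ of a displayed rule, add $C_0(z,z')$ to its body with $z'$ new. Also add one $C_0$-atom with two new variables, so that no body is empty. The result is a linear query with answer predicate $\mathrm{Ans}$. Let $D$ be $\mathbf A$-saturated.

**From a Model to a Derivation.** Suppose that the $\mathbf S$-part of $D$ belongs to $\mathcal K$, and fix witnesses for $\bar X$. For each $C_j(\bar a,w)\in D$, choose values for $\bar y_j$ and a literal of $\kappa_j$ that is true when $\bar x_j=\bar a$. Assign $C_j(\bar a,w)$ to the ground atom of this literal.

Form a sequence of facts that starts with $\mathrm{Ans}$. For each ground atom $\alpha$ over $\mathsf{dom}(D)$ in turn, with truth value $b$, append $\mathrm{Pick}[\alpha]$ and then $\mathrm{Use}[\alpha,b,\gamma]$ for every $\gamma$ assigned to $\alpha$. Each member heads an instance whose only intensional body fact is the next member, and the last member uses the empty continuation. Saturation supplies the added $C_0$-atoms from $D$.

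The members are distinct, so these instances form a derivation. Rule (4) uses exactly the $\mathbf S$-facts of $D$, and rule (5) uses all its $\mathbf A$-facts. Hence the support is $D$.

**From a Derivation to a Model.** Let $\Delta$ be a derivation of $\mathrm{Ans}$ with support $D$, and fix for each of its instances a rule that produces it. Declare a ground atom $\alpha$ true iff $\Delta$ has an instance with head $\mathrm{Pick}[\alpha]$ and this unique instance comes from (3) or (4). Since $\mathbf S$-facts are used only by (4), the true $\mathbf S$-atoms are exactly those of $D$. Every true $\mathrm{Eq}$-atom has two equal arguments.

Let $j\ge1$, and let $\bar a$ be values for $\bar x_j$ in $\mathsf{dom}(D)$. By saturation, $D$ contains some $C_j(\bar a,w)$. This fact can be used only by an instance of (5). The head of that instance is $\mathrm{Use}[\alpha,b,C_j(\bar a,w)]$, where $(\alpha,b)$ is a literal of $\kappa_j$ under $\bar x_j=\bar a$ and some values for $\bar y_j$.

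Consider the path in $\Delta$ from $\mathrm{Ans}$ to this head. Consecutive $\mathrm{Use}$-facts have the same $\alpha$ and $b$. So the last $\mathrm{Pick}$-fact on the path is $\mathrm{Pick}[\alpha]$, and its body contains a fact $\mathrm{Use}[\alpha,b,\cdot]$. Its instance therefore comes from (2) if $b=0$, and from (3) or (4) if $b=1$. In both cases the literal is true.

All conjuncts with $j\ge1$ are thus satisfied. Conjunct $1$ forces $\mathrm{Eq}$ to be equality, and conjunct $0$ is the same sentence. Hence the $\mathbf S$-part of $D$ belongs to $\mathcal K$. ∎
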